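# A SHORT PROOF OF THE 11/9 BOUND FOR FIRST-FIT DECREASING AND BEST-FIT DECREASING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a list of numbers in $(0,1]$, and let $L^*$ be the least number of unit bins that can hold them. Johnson, Demers, Ullman, Garey and Graham showed that first-fit decreasing and best-fit decreasing each use at most $\frac{11}{9}L^*+4$ bins. Their proof was too long to print in full. We give a short, self-contained proof for all lists, with 4 replaced by $\frac{14}{9}$. One weighting argument covers both algorithms, and it needs neither a minimal counterexample nor a catalogue of bin types.

## 1. Introduction

Bin packing is NP-hard, so one wants to know how far simple heuristics can stray from the optimum. The input is a list $L$ of *items*, which are real numbers in $(0,1]$. They must be divided among bins so that the *level* of each bin, the sum of its items, is at most 1. We write $L^*$ for the least possible number of bins, and consider two heuristics.

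**ALGORITHM 1 (First-fit decreasing).** Take the items in nonincreasing order. Put each in the earliest opened bin that has room for it, and open a new bin if there is none.

**ALGORITHM 2 (Best-fit decreasing).** Proceed in the same way, but choose a bin of highest level among those that have room.

Let $\mathrm{FFD}(L)$ and $\mathrm{BFD}(L)$ be the numbers of bins used. The principal theorem of Johnson, Demers, Ullman, Garey and Graham [6, Theorem 3.2] bounds both by $\frac{11}{9}L^*+4$. We prove that, for every list $L$,

$$\mathrm{FFD}(L)\le \tfrac{11}{9}L^*+\tfrac{14}{9}\qquad\text{and}\qquad \mathrm{BFD}(L)\le \tfrac{11}{9}L^*+\tfrac{14}{9}. \tag{1}$$

The $\frac{17}{10}$ bounds of [6] for unsorted lists already have a short proof (see [8]) and are not treated here.

The argument for FFD is only outlined in [6]. Its full version, in Johnson's thesis [5], exceeds 75 pages, and BFD requires a separate comparison theorem [6, Theorem 3.4]. For FFD, Baker [2] obtained the additive constant 3 in 22 pages, and Yue [9] obtained 1 in 11 pages. Li and Yue [7] lowered it to $\frac79$. The exact constant $\frac69$ is due to Dósa [3] and to Dósa, Li, Han and Tuza [4]. Our constant is thus not the best known, and our contribution is the proof. The arguments in [2], [4], [9] concern FFD and treat several ranges of the smallest item separately. Ours treats the whole nontrivial range, and both algorithms, at once.

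Several ingredients are borrowed. Weighting functions, the cutoff $\frac2{11}$ and the example in §2 come from [6]. So does the idea of handling two algorithms through shared properties, which is used there for the ratio $\frac{17}{10}$. The following are in Baker's proof [2] (see also the account in [1]):

- step weights with breakpoints $1/j$ and $(1-x)/j$, where $x$ is the smallest item, and an allowance for the bins at which the step changes;
- deducting the weight of the items packed with an item exceeding $\frac12$, and allowing $\frac29$ of a bin for a third item;
- attention to the items packed regularly from the interval $(\frac{1-x}{4},\frac14]$.

The saving comes from the particular weights in §3, which depend on two further numbers, $d$ and $s$, read from the packing. With these weights every optimal bin can be bounded on its own, without matching items between the two packings.

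## 2. First-fit decreasing, best-fit decreasing and related rules

We first recall the example showing that $\frac{11}{9}$ cannot be lowered.

**THEOREM 2.1** ([6, Theorem 3.1]). *For every $k\ge1$, some list has $L^*=k$ and $\mathrm{FFD}(L)=\mathrm{BFD}(L)>\frac{11}{9}k-2$.*

*Proof.* Write $k=9m+r$ with $0\le r\le 8$. Let $L$ consist of the contents of $r$ bins $\{1\}$, $6m$ bins $\{.51,.26,.23\}$ and $3m$ bins $\{.27,.27,.23,.23\}$. These bins are full, so $L^*=k$. Both algorithms produce $r$ bins $\{1\}$, $6m$ bins $\{.51,.27\}$, $2m$ bins with three items $.26$, and $3m$ bins with four items $.23$. The total is $11m+r$. ∎

Call a packing *admissible* if it is built by placing the items one at a time, in nonincreasing order, subject to two rules.

(i) An item opens a new bin only if it fits in no nonempty bin.

(ii) An item is not added to a bin holding a single item $b$ if it fits in a bin holding a single item larger than $b$.

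Both algorithms obey (i). They also obey (ii), because the bin with the larger single item was opened earlier and has the higher level. Hence (1) follows from the next theorem.

**THEOREM 2.2.** *If an admissible packing of $L$ uses $N$ bins, then $9N\le 11L^*+14$.*

We begin with the usual reduction. Call the first item of a bin its *opener*. Let $x$ be the opener of the final bin, and put

$$t=1-x.$$

Delete all items placed after $x$. The packing remains admissible, $N$ is unchanged, and $L^*$ does not increase. By (i), we now have:

> (∗) Every item is at least $x$, the final bin contains only $x$, and every other bin has level greater than $t$.

If $x>\frac12$, then $N=L^*$. If $x\le\frac2{11}$, then $L^*\ge\frac9{11}(N-1)$, which suffices. From now on we assume (∗) and

$$\tfrac2{11}<x\le\tfrac12 .$$

## 3. The upper bound

Call an item *large* if it exceeds $\frac12$, and *small* otherwise. Every large item is an opener. Unless stated otherwise, "bin" refers to the given admissible packing. Items of equal size count as distinct members of a set.

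We shall assign a weight $w(y)$ to each item $y$. Writing $w(X)$ for the total weight of a set $X$, we prove three lemmas.

**LEMMA 3.1.** $w(L)\ge 36N-57$.

**LEMMA 3.2.** *If a set $X$ of small items has sum at most 1, then $w(X)\le44$.*

**LEMMA 3.3.** *If a set $X$ of items contains a large item and has sum at most 1, then $w(X)\le44$.*

Applying the last two lemmas to the bins of an optimal packing gives $36N-57\le44L^*$. Dividing by 4 and using integrality yields Theorem 2.2.

### The weights

Let $d$ be the least number among $\frac14$ and the openers exceeding $t/4$. Thus $t/4<d\le\frac14$. The *class* $v(y)$ of a small item $y$ is given by the first condition, from the left, that it satisfies:

| condition | $y>t/2$ | $y>1/3$ | $y>t/3$ | $y>(1-d)/3$ | $y\ge d$ | otherwise |
|---|---|---|---|---|---|---|
| $v(y)$ | 18 | 14 | 12 | 10 | 9 | 8 |

Some classes may be empty. The function $v$ is nondecreasing. Since $y\ge x$ and $d\le\frac14$,

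$$\begin{aligned}
y\le\tfrac13&\ \Longrightarrow\ y\le t/2\ \text{ and }\ v(y)\le12,\\
y\le\tfrac14&\ \Longrightarrow\ y\le t/3\ \text{ and }\ v(y)\le9,\\
y<d&\ \Longrightarrow\ v(y)=8.
\end{aligned}\tag{2}$$

Call a bin *critical* if its final contents are exactly a large item $a$ and one other item $p$, with $1-a>t/2$ and $p\le\frac13$.

If there is no critical bin, put $w(y)=v(y)$ for every small $y$. Otherwise choose a critical bin $\{a_0,s\}$ whose small item $s$ is least. By (2), $s\le t/2$. Call the items in $[s,t/2]$ *special*, and give them all the weight

$$\mu=\begin{cases}13&\text{if } s>t/3,\\ 11&\text{if } s\le t/3.\end{cases}$$

The other small items get $w(y)=v(y)$. Note that $\mu\ge v(s)+1$.

In either case $w$ is nondecreasing on small items. It equals 18 above $t/2$, and lies between 8 and 14 otherwise.

Finally, give each large item the weight that makes its bin weigh exactly 36.

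In the example of Theorem 2.1, the items $.23,.26,.27,.51$ receive weights $9,12,13,23$. Both nontrivial kinds of optimal bin then weigh exactly 44.

The following claim contains the only use of rule (ii).

**CLAIM 3.4.** *Suppose there is a critical bin. Then:*

(a) $s>t/2-x$.

(b) *No opener lies in $(s,t/2]$.*

(c) *If $\{a,p\}$ is a bin with $a$ large and $p\le t/2<1-a$, then $p$ is special and $a+s>t$.*

*Proof.* By (∗), $a_0+s>t$. Hence $s>1-a_0-x>t/2-x$, which is (a).

When an item in $(s,t/2]$ is placed, $a_0$ is still alone in its bin, and the item fits there. Rule (i) gives (b).

In (c), either the bin is critical or $p>\frac13$, so $p\ge s$. If $p=s$, then $a+s>t$ by (∗). If $p>s$, the preceding observation and rule (ii) give $a\ge a_0$, so again $a+s>t$. ∎

**CLAIM 3.5.** *For small items $y,z$:*

(a) *If $y\ge z$ and $y+z\le t/2$, then $w(y)\le9$ and $w(z)=8$.*

(b) *If $y\le t/3$, then $w(y)\le11$.*

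(c) *If $y\le t/2$ and $z\le\frac13$, then $w(z)\le13$ and $w(y)+w(z)\le26$.*

*Proof.* (a) We have $y\le t/2-x$, so neither item is special, by Claim 3.4(a). Also $t/2-x<\frac5{22}<\frac14$ and $z\le t/4<d$. Apply (2).

(b) If $y$ is special, then $s\le t/3$ and $\mu=11$. Otherwise $w(y)=v(y)\le10$.

(c) If there is no critical bin, then $w(y)\le14$ and $w(z)\le12$. If there is one, both items are at most $t/2$, so both weigh at most $\mu\le13$. ∎

### Proof of Lemma 3.1

Bins with a large item weigh 36. The final bin weighs at least 8, so it falls short of 36 by at most 28.

Give each bin with a small opener the class of that opener. In a bin of class $c$, every item of class $c$ weighs at least $c$. This is clear if $c=18$ or if there is no critical bin. Otherwise, by Claim 3.4(b), all items of the bin are at most $s$, and $w\ge v$ on such items.

Consider a bin of class $c$ other than the final bin. We show that it has at least $k$ items and, unless it is the last bin of its class, at least $j$ items of class $c$. Here $k$ and $j$ are as follows.

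| $c$ | 18 | 14 | 12 | 10 | 9 | 8 |
|---|---|---|---|---|---|---|
| $k$ | 2 | 3 | 3 | 4 | 4 | 5 |
| $j$ | 2 | 2 | 3 | 3 | 4 | 5 |
| $jc+8(k-j)$ | 36 | 36 | 36 | 38 | 36 | 40 |
| $c+8(k-1)$ | 26 | 30 | 28 | 34 | 33 | 40 |

In the six respective classes the opener is at most $t,\ t/2,\ t/2,\ t/3,\ t/3,\ t/4$. The first bound holds because $t\ge\frac12$, and the last by the definition of $d$. Since the level exceeds $t$, this gives the values of $k$.

Now suppose the bin is not the last of its class, and let $u$ be the last opener of that class. When $u$ arrived, the bin had level greater than $1-u$. Its items lay between $u$ and its own opener, so all were of class $c$.

- If $c$ is 18 or 14, these items and $u$ are at most $\frac12$, so there were at least two.
- If $c$ is 12 or 10, these items and $u$ are at most $\frac13$, so there were at least three.
- If $c=9$, then $u=d$. Indeed, class 9 is contained in $[d,(1-d)/3]$. Either $d$ is an opener, and it has class 9 by (2), or $d=\frac14$ and this interval is a single point. So the level exceeded $1-d$ with items at most $(1-d)/3$, and there were at least four.
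- If $c=8$, all of the five or more items eventually in the bin have class 8.

By the last two rows of the table, our bin weighs at least 36 unless it is the last of its class, and these exceptions fall short by at most $10+6+8+2+3=29$ in total. Adding 28 for the final bin gives 57. ∎

### Proof of Lemma 3.2

Let $X$ consist of $y_1\ge\dots\ge y_n$, and write $w_i=w(y_i)$. Since $6x>1$, we have $n\le5$. If $n\le2$, then $w(X)\le36$. In the remaining cases we use
$$y_1+\dots+y_{n-1}\le 1-x=t.$$

*Case 1: $n=3$.* Here $y_2\le t/2$ and $y_3\le\frac13$. Claim 3.5(c) gives $w(X)\le18+26=44$.

*Case 2: $n=4$.* If $y_1>t/2$, then $y_2+y_3<t/2$, and Claim 3.5(a) gives $w(X)\le18+9+8+8=43$.

Suppose $y_1\le t/2$. We have $y_3\le t/3$. If $y_3$ is special, then $\mu=11$ and all four items weigh at most 11. So assume it is not, and hence that $w=v$ on $y_3$ and $y_4$.

Since $y_2\le(1-2x)/2<\frac13$, Claim 3.5(c) gives $w_1+w_2\le26$. If $y_4<d$, then $w_3+w_4\le10+8$. If $y_4\ge d$, then $y_3\le(1-d)/3$, so $w_3+w_4\le9+9$. Either way $w(X)\le44$.

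*Case 3: $n=5$.* At least one of $y_1+y_4$ and $y_2+y_3$ is at most $t/2$. If the first is, Claim 3.5(a) gives $w(X)\le9+9+9+8+8=43$.

If the second is, the same claim gives $w_2\le9$ and $w_3=8$. Since $x>\frac2{11}$, we have $y_1\le1-4x<t/3$. Claim 3.5(b) now gives $w(X)\le11+9+8+8+8=44$. ∎

### Proof of Lemma 3.3

Let $a$ be the large item of $X$, and let $S=X\setminus\{a\}$. Let $P$ be the set of items that share a bin with $a$ in the admissible packing. Since $w(a)=36-w(P)$, we must show

$$w(S)\le w(P)+8. \tag{3}$$

We may assume $S$ is nonempty. Then $a\le t$, so $P$ is nonempty by (∗).

The sum of $S$ is less than $\frac12<3x$. Thus either $S=\{y\}$, or $S=\{y,z\}$ with $y\ge z$ and

$$y\le t-a<\tfrac13,\qquad z<\tfrac14. \tag{4}$$

By (2) and Claim 3.5(b),(c), $w(S)\le\max(18,\,13+11)=24$. So (3) holds whenever $w(P)\ge16$. This leaves only $P=\{p\}$ with $p\le t/2$.

*Case 1: $1-a\le t/2$.* If $S=\{y\}$, then $w(y)\le14<w(p)+8$. If $S=\{y,z\}$, then $w(z)=8$ by Claim 3.5(a). Also $y\le t-a<p$ by (4) and (∗), so $w(y)\le w(p)$.

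*Case 2: $1-a>t/2$, and there is no critical bin.* Then $p>\frac13$, so $w(p)=14$. By (2) and (4), $w(S)\le\max(18,\,12+9)<22$.

*Case 3: $1-a>t/2$, and there is a critical bin.* By Claim 3.4(c), $w(p)=\mu$ and $t-a<s$. If $S=\{y\}$, then $w(y)\le18<\mu+8$. If $S=\{y,z\}$, then (4) gives $y<s$, so neither item is special and

$$w(S)=v(y)+v(z)\le v(s)+9\le\mu+8.$$

This proves (3), and completes the proof of Theorem 2.2. ∎

## 4. Concluding remarks

Theorems 2.1 and 2.2 together show that both algorithms have asymptotic worst-case ratio exactly $\frac{11}{9}$. We add two comments.

1. Rule (ii) cannot be dropped from Theorem 2.2. Let $0<\delta\le .01/(n+1)$. Take the items $a_i=.53-i\delta$ for $1\le i\le n$, the items $y_i=.26+i\delta$ for $1\le i\le n+1$, and $n$ items $.21$. Since $a_i+y_i+.21=1$, we have $L^*\le n+1$. Rule (i) alone permits placing $y_{i+1}$ with $a_i$ for every $i$. No item $.21$ then fits in these $n$ bins, so at least $5n/4$ bins are used.

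2. The constant $\frac{14}{9}$ arises in Lemma 3.1, where the exceptional bins are estimated independently of one another. We do not know whether an argument of similar length can reach the exact constant $\frac69$ for FFD.
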